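\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbb{I}}

\begin{document}

\title{Priority Logging Closes the Exponential Gap Between\\ Markov and Non-Markov Off-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The efficiency bound for off-policy evaluation is typically exponential in the horizon $T$ unless one assumes that the environment is a Markov decision process (MDP). We ask how much of this gap remains if the behavior policy keeps its action frequencies in every state but may correlate its decisions over time. We construct such a policy whose cumulative density ratio is at most the running maximum of the marginal density ratios. At any MDP and for any deterministic target, it exactly minimizes the non-Markov bound, for all reward distributions at once. For any target, the Markov assumption then improves the worst-case bound over normalized rewards by a factor of at most $\min\{T+2,1+\log C'\}$, where $C'$ bounds the marginal ratios. This is sharp up to a constant. For tail probabilities of the return, the factor is at most $10$. With finitely many states the policy can be run without knowing the environment, by letting units in the same state exchange the actions they have drawn. In an MDP, the exchange leaves the law of the logged transitions exactly unchanged.

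\medskip\noindent\textbf{Keywords}: Off-policy evaluation, Semiparametric efficiency, Experimental design, Prophet inequalities
\end{abstract}

\section{Introduction}

In off-policy evaluation (OPE), trajectories logged under a behavior policy are used to estimate the expected return of a different, target policy. When the logging probabilities are known, importance sampling and its doubly robust refinements \citep{precup,jiang} need no model of the environment, but they multiply one density ratio per step. Estimators built on marginal density ratios \citep{liu18,xie} avoid this product, but they rely on the recorded state being Markov. \citet{ku} showed that the trade-off is not an artifact of particular estimators. At the same data distribution, the semiparametric efficiency bound is generally exponential in the horizon in the model of non-Markov decision processes (NMDPs), and polynomial in the model of Markov decision processes (MDPs).

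That comparison is made at a distribution in which two things are memoryless: the environment and the behavior policy. The first is an assumption, but the second is a choice made by whoever runs the system. What usually constrains this choice is how often each action is taken in each state. In an MDP these frequencies determine the expected reward, the expected cost, and the MDP efficiency bound of every target. Many history-dependent policies share them. In this paper we ask how small the NMDP bound can be made among those policies. That is, how much is the Markov assumption worth once the logging is arranged well?

\begin{figure}[t]
\centering
\begin{tabular}{lll}\toprule
Model and logging & Weight at time $t$ & Bound in Remark~\ref{rem:ex}\\\midrule
MDP, any logging & $\mu_t$ & $2-p$\\
NMDP, best logging & $\max_{j\le t}\mu_j$, within a factor $2$ & at most $T+2$\\
NMDP, memoryless logging & $\prod_{j\le t}\pi^e_j/\pi^b_j$ & $(2-p)^{T+1}$\\\bottomrule
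\end{tabular}
\caption{The weights in the efficiency bounds for a deterministic target, where $\mu_t$ is the marginal density ratio. All rows have the same state-action frequencies. The middle row is new.}\label{fig}
\end{figure}

Figure~\ref{fig} summarizes the answer. The product of density ratios can always be replaced by a running maximum, and the running maximum cannot be avoided. We call the policy that achieves this \emph{priority logging}. In the worst case over rewards, the best NMDP bound is, up to a constant, the expected maximum of the marginal ratios along a trajectory. The MDP bound is essentially the value of optimally stopping the same ratios in reverse time. The gap between the two models is therefore governed by a prophet inequality, and it is at most logarithmic in the bound on the ratios.

Priority logging is defined in terms of the environment, but for finite state spaces we give a design that needs no knowledge of it. Each unit draws an action from the behavior policy as usual, and units in the same state then exchange their actions. If the environment is an MDP, nothing is lost: an exact i.i.d.\ sample from the original behavior policy can be read off the data. Whether or not it is, the target can be evaluated with the smaller weights. The target, or a class of targets of moderate size, must be named before logging, and we show that some such restriction is necessary.

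The rest of this section gives the setup and reviews earlier work. Section~\ref{sec:bounds} constructs priority logging and compares the bounds. Section~\ref{sec:design} gives the design, an estimator, and a lower bound for all adaptive designs. Section~\ref{sec:many} treats many targets. Proofs are in Appendix~\ref{app}.

\subsection{Problem Setup}

Time runs over $t=0,\dots,T$. State spaces are standard Borel, action sets are finite, and rewards are bounded. Write $z_t=(s_t,a_t)$, $\ch_{a_t}=(z_0,\dots,z_t)$ and $\ch_{s_t}=(z_0,\dots,z_{t-1},s_t)$. In an NMDP, $r_t$ and $s_{t+1}$ are independent given the past, with laws that depend on $\ch_{a_t}$. In an MDP these laws depend only on $t$ and $z_t$.

A policy $\pi$ is a sequence of kernels $\pi_t(a\mid\ch_{s_t})$. It induces a trajectory law $P_\pi$ with expectation $\E_\pi$. A rule that uses internal randomness is identified with the policy formed by its conditional action probabilities. We fix two Markov policies, the target $\pi^e$ and the behavior policy $\pi^b$, with $\pi^b_t(a\mid s)>0$ wherever $\pi^e_t(a\mid s)>0$, and abbreviate $P_e,\E_e,P_b,\E_b$. The estimand is $\rho=\E_e[\sum_tr_t]$. Let
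\[
q_t=\E_e\Big[\sum_{k\ge t}r_k\Bigm|\ch_{a_t}\Big],\qquad v_t=\E_e[q_t\mid\ch_{s_t}],\qquad \sigma_t^2=\var(r_t+v_{t+1}\mid\ch_{a_t}),
\]
with $v_{T+1}=0$. In an MDP, $\sigma_t^2$ is a function of $z_t$.

\begin{definition}
A policy $\pi$ is an \emph{implementation} of $\pi^b$ if $P_\pi(a_t=a\mid s_t)=\pi^b_t(a\mid s_t)$ almost surely, for all $t$ and $a$. We write $\cI$ for the set of implementations.
\end{definition}

The condition is linear in $P_\pi$, so picking one of several implementations at random before time $0$ gives another. In an MDP, induction on $t$ shows that each $(z_t,r_t,s_{t+1})$ has the same law under every $\pi\in\cI$ as under $\pi^b$ \citep{derman}. The marginal density ratio $\mu_t(z_t)$, which is the density of the law of $z_t$ under $P_e$ with respect to its law in the data, is then the same for all implementations.

Along target trajectories, define
\[
\ell^\pi_t=\prod_{j=0}^t\frac{\pi_j(a_j\mid\ch_{s_j})}{\pi^e_j(a_j\mid s_j)},\qquad \lambda^\pi_t=1/\ell^\pi_t,\qquad \bar\mu_t=\max\{1,\mu_0,\dots,\mu_t\},
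\]
with $\ell^\pi_{-1}=1$. Thus $\lambda_t^\pi$ is the cumulative density ratio. For $f\ge0$,
\begin{equation}\label{eq:com}
\E_e[\ell^\pi_tf(\ch_{a_t})]\le\E_\pi[f(\ch_{a_t})],
\end{equation}
with equality if $f$ vanishes on histories containing an action of target probability zero. In an MDP, taking $f$ to be a function of $z_t$ supported on $\{\mu_t>0\}$ gives
\begin{equation}\label{eq:cap}
\E_e[\ell^\pi_t\mid z_t]\le1/\mu_t\qquad\text{for all }\pi\in\cI.
\end{equation}

\subsection{Summary of the Efficiency Bounds}

Suppose the data are $n$ independent trajectories from $P_\pi$. Theorems 1 and 2 of \citet{ku} give the efficiency bounds for $\rho$ in the NMDP and MDP models. Written under $P_e$, they are, respectively,
\[
B_1(\pi)=\var(v_0)+\sum_{t=0}^T\E_e[\lambda^\pi_t\sigma_t^2],\qquad
B_2=\var(v_0)+\sum_{t=0}^T\E_e[\mu_t\sigma_t^2].
\]
The Fisher information of a family of Markov environments depends on the logging only through the laws of the $z_t$, so $B_2$ applies to every implementation. By \eqref{eq:cap} and Jensen's inequality, $B_2\le B_1(\pi)$ at any MDP. If $\mu_t\le C'$ and $r_t\in[0,R_{\max}]$, then $B_2\le C'R_{\max}^2(T+1)^2$, whereas $B_1(\pi^b)$ is generally exponential in $T$ \citep[Theorem 4]{ku}. We set $\infty\cdot0=0$ in $B_1$, which only strengthens our lower bounds.

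\subsection{Summary of Literature on Logging for OPE}

Most work on the curse of horizon takes the log as given and changes the weights. This includes marginalized estimators \citep{liu18,xie,ku} and interpolations between marginal and cumulative weights \citep{sope}. Their validity rests on the Markov property.

A second line of work chooses the behavior policy to reduce variance \citep{hanna,liuzhang}. The closest paper is \citet{li23}, which optimizes the bounds of \citet{ku} for the contrast between always and never treating. It shows that in the NMDP model it is optimal to randomize once and then repeat the first action. In these works the state-action frequencies are what is being optimized. Here they are fixed and arbitrary, and only the dependence across time is free. We know of no earlier solution of this problem, or bound on the gap that remains. History-dependent logging has recently been studied as a source of hardness in partially observed problems \citep{jajoo}. Our lower bound for adaptive designs follows the approach that \citet{armstrong} developed for a single decision.

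Several of our devices come from sampling theory. Reusing one uniform variable per unit is the method of permanent random numbers \citep{ohlsson}. Weights that are updated by taking a maximum appear in rejection control \citep{lcw}. Weighting by the first rejected priority is due to priority sampling \citep{duffield}, and Lemma~\ref{lem:swap} is a multistage form of the threshold substitution of \citet{ting}. The recursion in Theorem~\ref{thm:opt} resembles the clipped occupancies of \citet{huang}. Reassembling logged MDP transitions into new trajectories is used by \citet{mandel}.

\section{Efficiency Bounds Under Priority Logging}\label{sec:bounds}

\subsection{Priority Logging in Non-Markov Decision Processes}

If $\mu_t\le C'$ in an MDP, there is an elementary way to obtain $\lambda_t\le C'$: run the target on a fraction $1/C'$ of the units and let the others make up the frequencies. This guarantee is set by the worst state and is lost when the ratios are unbounded. Priority logging instead starts every unit on the target and releases units only when the frequencies force it to.

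A unit draws a priority $U\sim\mathrm{Uniform}(0,1)$ and starts out \emph{active}. At time $t$, an active unit draws a request $a'_t\sim\pi^e_t(\cdot\mid s_t)$. If $U<\theta_t(s_t,a'_t)$, it takes that action and stays active. Otherwise it becomes inactive for good. Inactive units, including those just refused, draw from a kernel $\kappa_t(\cdot\mid s_t)$. Let $L_t$ indicate that the unit is active after step $t$, and put
\[
\ell^*_t=\min_{j\le t}\theta_j(z_j),\qquad\ell^*_{-1}=1.
\]

We define $\theta_t$ and $\kappa_t$ forward in time. The earlier steps determine the law of $s_t$. Let $d^b_t$ be that law combined with $\pi^b_t$, and let $\mu_t$ be the density of the target law of $z_t$ with respect to $d^b_t$. Set
\begin{align*}
G_t(x,z)&=\E_e[\ell^*_{t-1}\wedge x\mid z_t=z],&
\theta_t(z)&=\max\{x\in[0,1]:\mu_t(z)G_t(x,z)\le1\},\\
p_t(z)&=\mu_t(z)G_t(\theta_t(z),z),&
\kappa_t(a\mid s)&\propto\pi^b_t(a\mid s)\{1-p_t(s,a)\},
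\end{align*}
with $\kappa_t=\pi^b_t$ where the normalizer vanishes. Call the resulting policy $\pi^*$. It does not depend on the reward distributions.

\begin{theorem}[From a product to a running maximum]\label{thm:max}
In any NMDP, $\pi^*$ is well defined and belongs to $\cI$, and $\lambda_t^{\pi^*}\le1/\ell^*_t\le\bar\mu_t$ holds $P_e$-almost surely. Hence
\[
B_1(\pi^*)\le\bar B:=\var(v_0)+\sum_{t=0}^T\E_e[\bar\mu_t\sigma_t^2].
\]
If $r_t\in[0,R_{\max}]$, then $\bar B\le\frac14R_{\max}^2(T+1)^2\,\E_e[\bar\mu_T]$.
\end{theorem}

So the polynomial bound that \citet{ku} prove for the MDP model also holds for the NMDP model under $\pi^*$. Here $\mu_t$ is the marginal ratio under $\pi^*$ itself, which in an MDP is the ratio under $\pi^b$.

\begin{remark}[An example]\label{rem:ex}
Let the states be independent and unaffected by the actions, each being ``rare'' with probability $p\in(0,1)$. The target always plays action $1$. The behavior policy plays it with probability $p$ in the rare state, and surely otherwise. The only reward is a fair $\pm1$ coin at time $T$. Then $\theta_t=p$ in the rare state, and
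\[
B_2=2-p,\qquad B_1(\pi^b)=(2-p)^{T+1},
\]
\[
B_1(\pi^*)=\bar B=(1-p)^{T+1}+\frac{1-(1-p)^{T+1}}p\le T+2.
\]
The last bound is uniform in $p$, although $C'=1/p$.
\end{remark}

\subsection{Optimality in Markov Decision Processes}

For the rest of this section the true environment is an MDP, as it must be for both bounds to be defined. The bound $B_1$ is that of an analyst who does not assume this. One might expect the best implementation to depend on where the reward noise lies. For deterministic targets it does not.

\begin{theorem}[Exact optimum]\label{thm:opt}
Let $\pi^e$ be deterministic. For $x>0$ put $F_{-1}(x,\cdot)=x\wedge1$ and
\begin{align*}
F_t(x,z)&=\min\big\{1/\mu_t(z),\ \E_e[F_{t-1}(x,z_{t-1})\mid z_t=z]\big\},\\
\mu^*_t(z)&=\int_0^\infty2x^{-3}\{x-F_t(x,z)\}\,dx.
\end{align*}
Then $\E_e[\lambda^\pi_t\mid z_t]\ge\mu^*_t$ for all $\pi\in\cI$ and all $t$, with equality for $\pi^*$, and $\lambda^{\pi^*}_t=1/\ell^*_t$. Consequently, for every reward distribution,
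\[
\min_{\pi\in\cI}B_1(\pi)=B_1(\pi^*)=\var(v_0)+\sum_{t=0}^T\E_e[\mu^*_t\sigma_t^2].
\]
This equals $B_2$ for every reward distribution if and only if $\mu_0\le\dots\le\mu_T$ holds $P_e$-almost surely.
\end{theorem}

The next result shows that the simple expression in Theorem~\ref{thm:max} is accurate in every instance.

\begin{theorem}[The running maximum is necessary]\label{thm:nec}
Let $\pi\in\cI$.
\begin{enumerate}
\item[(a)] For any target and all $t$, $\E_e[\lambda^\pi_t]\ge\frac14\E_e[\bar\mu_t]$.
\item[(b)] For a deterministic target, $B_1(\pi)\ge\frac12\bar B$. The constant $\frac12$ cannot be increased.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:bottle}
What the Markov assumption still provides is the right to forget a past bottleneck. Let $T=1$ with a single state and a terminal coin as reward. Suppose the target's first action is logged with probability $1/C'$ and its second is always logged. Then $B_2=1$ and $B_1(\pi)\ge C'$ for all $\pi\in\cI$, because a delayed effect of the first action cannot be excluded. If the coin is moved to time $0$, both bounds equal $C'$. This motivates comparing the models by their worst cases over rewards.
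\end{remark}

\subsection{The Value of the Markov Assumption}

Fix the transitions, $\pi^b$ and $\pi^e$, and suppose $\E_e[\mu_t]<\infty$ for all $t$. Let $\mathcal R$ be the set of bounded Markov reward distributions whose on-policy variance is at most one from every starting point:
\[
\var_e\Big(\sum_kr_k\Big)\le1,\qquad\var_e\Big(\sum_{k\ge t}r_k\Bigm|z_t\Big)\le1\quad\text{for all }t.
\]
Any bounded rewards belong to $\mathcal R$ after rescaling. Define
\[
W_1(\pi)=\sup_{\mathcal R}B_1(\pi),\quad W_2=\sup_{\mathcal R}B_2,\quad
\Lambda=\E_e[\bar\mu_T],\quad\Gamma=\sup_\tau\E_e[\mu_\tau].
\]
The last supremum is over \emph{backward} stopping times, meaning $\tau\in\{0,\dots,T\}$ such that $\{\tau=t\}$ is determined by $z_t,\dots,z_T$.

\begin{theorem}[The gap is a prophet inequality]\label{thm:prophet}
For any target,
\[
\Lambda/4\le\inf_{\pi\in\cI}W_1(\pi)\le W_1(\pi^*)\le\Lambda,\qquad\Gamma\le W_2\le\Gamma+1/4.
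\]
If $\mu_t\le C'\le\infty$ for all $t$, then
\begin{equation}\label{eq:main}
W_2\le W_1(\pi^*)\le\min\{T+2,\ 1+\log C'\}\,W_2.
\end{equation}
For every $T$ there is an MDP with two states, two actions and $C'=2^T$ in which $W_1(\pi)\ge(T+2)W_2/8$ for all $\pi\in\cI$.
\end{theorem}

For the distribution of the return, even the logarithm disappears.

\begin{theorem}[Tail probabilities]\label{thm:tail}
Suppose the $\mu_t$ are bounded. For any rewards and any event $D$ of the trajectory, $n$ trajectories from $\pi^*$ give an estimator of $P_e(D)$ that has variance at most $\Lambda/(4n)$ and remains unbiased in every NMDP. Conversely, there is a one-parameter family of MDPs with the given transitions in which, at one point, the Cram\'er--Rao bound for $P_e(\sum_tr_t>0)$ is at least $\Lambda/(40n)$ under every implementation.
\end{theorem}

Thus, in the worst case over rewards, assuming an MDP reduces the variance of such estimates by a factor of at most $10$, whatever the dynamics and the horizon.

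\section{Efficient Estimation Using Action Exchange}\label{sec:design}

The thresholds $\theta_t$ depend on the environment. We now show that a cohort of units can find them without estimating anything. Throughout this section the state spaces are finite.

\subsection{The Exchange Design}

The $n$ units move in parallel. They start active, with independent uniform priorities $U_1,\dots,U_n$. Step $t$ is as follows.
\begin{enumerate}
\item Every unit draws an action from $\pi^b_t(\cdot\mid s^i_t)$, which we call its \emph{ticket}. Every active unit also draws a request from $\pi^e_t(\cdot\mid s^i_t)$.
\item For each $z=(s,a)$, the $K_t(z)$ tickets for $a$ drawn in state $s$ go to the active units in $s$ that request $a$, in increasing order of $U_i$. Refused units become inactive. Let $\hat\theta_t(z)$ be the smallest priority among them, or $1$ if there are none.
\item In each state, the remaining tickets are dealt uniformly at random to the remaining units. Every unit takes the action on the ticket it receives.
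\end{enumerate}

\begin{theorem}[The exchange is free in an MDP]\label{thm:free}
In any MDP and for every $n$, the logged transitions can be reassembled, by following the tickets, into $n$ trajectories that are exactly i.i.d.\ from $P_b$. This also holds conditionally on the priorities.
\end{theorem}

In particular, the total reward collected has the same distribution as under $\pi^b$. Any MDP-based method, such as the double reinforcement learning estimator of \citet{ku}, can be applied to the reassembled sample, for any target, with an unchanged sampling distribution.

For evaluation without the Markov assumption, take any estimates $\hat q_t$, let $\hat v_t$ be their averages over $\pi^e_t$ with $\hat v_{T+1}=0$, and set
\begin{align*}
\hat\lambda^i_t&=L^i_t\min\Big\{n,\ \max_{j\le t}1/\hat\theta_j(z^i_j)\Big\},\\
\hat\rho&=\frac1n\sum_{i=1}^n\Big\{\hat v^i_0+\sum_{t=0}^T\hat\lambda^i_t\big(r^i_t+\hat v^i_{t+1}-\hat q^i_t\big)\Big\}.
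\end{align*}

\begin{theorem}[Asymptotic normality and efficiency]\label{thm:clt}
In any NMDP, suppose $\hat q_t(h)$ converges in probability to a constant $q^\dagger_t(h)$ at each history with $P_e(h)>0$. Then $\sqrt n(\hat\rho-\rho)$ has a centered normal limit. If $q^\dagger=q$, its variance is
\[
\var(v_0)+\sum_{t=0}^T\E_e[\sigma_t^2/\ell^*_t]\le\bar B.
\]
At an MDP with a deterministic target, this variance equals $\min_{\cI}B_1$.
\end{theorem}

One may therefore fit $\hat q$ as if the process were Markov. If it is not, precision may suffer but $\hat\rho$ remains centered at $\rho$.

There are exponentially many histories, so one might fear that these gains appear only for exponentially large $n$. The next result rules this out. In an MDP, let $d_t(z)=P_b(z_t=z)$. In a general NMDP, let
\[
d_t(s,a)=\pi^b_t(a\mid s)\min_hP(s_t=s\mid\ch_{a_{t-1}}=h),
\]
using the initial distribution when $t=0$. Put $\tilde\mu_t(z)=P_e(z_t=z)/d_t(z)$, which is $\mu_t(z)$ in an MDP.

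\begin{theorem}[Finite-sample bound]\label{thm:finite}
Suppose rewards are nonnegative with $\sum_tr_t\le R$, and take $\hat q=0$. For $n\ge2$,
\[
\E[(\hat\rho-\rho)^2]\le R^2\Big(\frac4n\E_e\big[\max\{1,\tilde\mu_0,\dots,\tilde\mu_T\}\big]+3\delta_n\Big),
\]
where $\delta_n=\sum_{t,z}\min\{P_e(z_t=z),\,2e^{-nd_t(z)/12}\}$. If $\tilde\mu_t\le C'$ and each step has at most $M$ state-action pairs, then $\delta_n\le12C'(T+1)M\log n/n$.
\end{theorem}

\subsection{A Lower Bound for Adaptive Designs}

The exchange makes the units dependent, so the i.i.d.\ bound $B_1$ does not automatically apply to it. Call a \emph{design} any rule that chooses the actions of the $n$ units, in any order, from everything observed so far and independent randomness. A sequence of designs \emph{respects} $\pi^b$ if, for all $t,s,a$,
\begin{equation}\label{eq:respect}
\frac1n\sum_{i=1}^n\Big\{P\big(z^i_t=(s,a)\big)-\pi^b_t(a\mid s)P(s^i_t=s)\Big\}\to0.
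\end{equation}
For the exchange design, the left side is zero in every NMDP.

\begin{theorem}\label{thm:lam}
Through any finite NMDP there passes a smooth family of NMDPs indexed by $\beta$, with the given one at $\beta=0$, that has the following property. If \eqref{eq:respect} holds uniformly over $|\beta|\le c/\sqrt n$ for each $c$, then every estimator sequence $\tilde\rho_n$ satisfies
\[
\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|\beta|\le c/\sqrt n}n\,\E_\beta\big[(\tilde\rho_n-\rho(\beta))^2\big]\ge\min_{\pi\in\cI}B_1(\pi).
\]
Along this family, the limit law in Theorem~\ref{thm:clt} is the same for all $\beta_n=O(n^{-1/2})$.
\end{theorem}

At an MDP with a deterministic target, no design with the same action frequencies can therefore improve on the exchange design to first order.

\section{Logging for Many Targets}\label{sec:many}

Priority logging is built for one target. A mixture serves a whole class, at a cost given by a covering number.

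\begin{theorem}\label{thm:many}
In an MDP, let $\pi^1,\dots,\pi^N$ be targets with marginal ratios at most $C'$, and let $\pi\in\cI$ be the uniform mixture of their priority policies. Then $W_1(\pi)\le6NC'$ for every target $\pi^e$ such that, for some $k$,
\[
\sum_a\frac{\pi^e_t(a\mid s)^2}{\pi^k_t(a\mid s)}\le1+\frac1{T+1}\qquad\text{for all }t,s.
\]
Conversely, suppose there are $N$ targets and $N$ disjoint sets of state-action histories such that each target gives its own set probability at least $1/2$. Then every policy $\pi$ has $W_1(\pi)\ge N/4$ for one of these targets.
\end{theorem}

\begin{remark}
Consider targets with marginal ratios at most $C'$, indexed by a bounded subset of $\mathbb R^d$, whose log action probabilities are uniformly Lipschitz in the parameter. A net with $N=O(T^{d/2})$ points suffices, so one implementation gives a polynomial bound for all of them. In contrast, take one state, two actions and uniform $\pi^b$. The $2^{T+1}$ action sequences all have $\mu_t\le2$, but any logging policy has $W_1\ge2^{T-1}$ for one of them. The Markov assumption keeps an exponential advantage when the target is chosen afterwards from so large a class.
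\end{remark}

\section{Conclusions}

For a target known in advance, the exponential gap between the NMDP and MDP efficiency bounds comes from memoryless logging. With the same action frequencies, the cumulative density ratio can be reduced to a running maximum, and the worst-case gap to the factor in \eqref{eq:main}. Exchanging actions within states achieves this at no cost when the environment is Markov. Two questions remain open. For stochastic targets we prove optimality only within a factor of four, and only in the worst case over rewards. Also, our environment-free design needs finitely many states and a cohort that moves in parallel, although the bounds of Section~\ref{sec:bounds} hold for general state spaces.

\appendix

\section{Notation}

\begin{center}
\begin{tabular}{l|l}
$\cI$, $\pi^*$ & Implementations of $\pi^b$; priority logging\\
$\lambda^\pi_t$, $\ell^\pi_t$ & Cumulative density ratio under $\pi$; its reciprocal\\
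$\mu_t$, $\bar\mu_t$ & Marginal density ratio; its running maximum, at least $1$\\
$\theta_t$, $\ell^*_t$ & Priority threshold; its running minimum\\
$B_1(\pi)$, $B_2$ & NMDP and MDP efficiency bounds\\
$W_1(\pi)$, $W_2$ & Their suprema over rewards in $\mathcal R$\\
$\Lambda$, $\Gamma$ & $\E_e[\bar\mu_T]$; backward optimal stopping value of $\mu_t$\\
$\varepsilon_t$ & Bellman residual $r_t+v_{t+1}-q_t$
\end{tabular}
\end{center}

\section{Proofs}\label{app}

\subsection{Two inequalities}

The first is the form of Doob's maximal inequality with exponent $-1$. We include its short proof.

\begin{lemma}\label{lem:doob}
Let $\mathcal F_0\subset\dots\subset\mathcal F_m$ be $\sigma$-fields and let $X\ge0$ be integrable. Let $Y_j\in[0,\infty]$ be $\mathcal F_j$-measurable with $\E[X\mid\mathcal F_j]\le1/Y_j$. Then $\E[\max_jY_j\mid\mathcal F_0]\le2\E[1/X\mid\mathcal F_0]$.
\end{lemma}

\begin{proof}
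The hypotheses survive conditioning on an event in $\mathcal F_0$, so it suffices to compare unconditional expectations. We may assume $\E[1/X]<\infty$. Let $Y=\max_jY_j$. Splitting $\{Y>y\}$ by the first $j$ with $Y_j>y$ gives $\E[X\one\{Y>y\}]\le P(Y>y)/y$. Multiply by $2y$ and integrate over $(0,c)$ to get $\E[X(Y\wedge c)^2]\le2\E[Y\wedge c]$. By Cauchy--Schwarz,
\[
\E[Y\wedge c]^2\le\E[X(Y\wedge c)^2]\,\E[1/X]\le2\E[Y\wedge c]\,\E[1/X].
\]
Divide, and let $c\to\infty$.
\end{proof}

\begin{lemma}\label{lem:abel}
Suppose $\var_e(\sum_kr_k)\le V$ and $\var_e(\sum_{k\ge t}r_k\mid\ch_{a_t})\le V$ for all $t$. If $1\le A_0\le\dots\le A_T$ and each $A_t$ is a function of $\ch_{a_t}$, then
\[
\var(v_0)+\sum_t\E_e[A_t\sigma_t^2]\le V\E_e[A_T].
\]
\end{lemma}

\begin{proof}
Under $P_e$, the identities
\begin{align}
\sum_kr_k-\rho&=(v_0-\rho)+\sum_k(q_k-v_k)+\sum_k\varepsilon_k,\label{eq:mart}\\
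\sum_{k\ge t}r_k-q_t&=\sum_{k>t}(q_k-v_k)+\sum_{k\ge t}\varepsilon_k\notag
\end{align}
are decompositions into martingale differences. Hence $\var(v_0)+\sum_k\E_e[\sigma_k^2]\le V$ and $\E_e[\sum_{k\ge t}\sigma_k^2\mid\ch_{a_t}]\le V$. Now write $A_k=1+\sum_{t\le k}(A_t-A_{t-1})$ with $A_{-1}=1$, and exchange the sums.
\end{proof}

\subsection{Proofs for Section~\ref{sec:bounds}}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Until its first refusal, a unit follows a target trajectory that is independent of $U$. So, with $L_{-1}=1$, for $f\ge0$ and any measurable $x(\cdot)$ with values in $[0,1]$,
\begin{equation}\label{eq:active}
\E\big[L_{t-1}\one\{U<x(s_t,a'_t)\}f(\ch_{s_t},a'_t)\big]=\E_e\big[(\ell^*_{t-1}\wedge x(z_t))f(\ch_{a_t})\big].
\end{equation}
Suppose the construction is complete through time $t-1$ with $\ell^*_{t-1}>0$. By \eqref{eq:active} with $x=1$, the target law of $s_t$ is absolutely continuous with respect to its logged law. Hence a finite density $\mu_t$ exists. Defined through a regular conditional distribution, $G_t(\cdot,z)$ is continuous and nondecreasing, with $G_t(x,z)\le x$. So $\theta_t$ is well defined and measurable, and $\theta_t\ge\min\{1,1/\mu_t\}>0$. This continues the induction and gives $1/\ell^*_t\le\bar\mu_t$.

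By \eqref{eq:active} with $x=\theta_t$, the law of $z_t$ on $\{L_t=1\}$ has density $p_t\le1$ with respect to $d^b_t$. That is,
\[
P(L_t=1,a_t=a\mid s_t=s)=\pi^b_t(a\mid s)p_t(s,a).
\]
Therefore $P(L_t=0\mid s_t=s)$ is exactly the normalizer of $\kappa_t(\cdot\mid s)$, and $P(L_t=0,a_t=a\mid s_t=s)=\pi^b_t(a\mid s)\{1-p_t(s,a)\}$. Adding the two shows that $\pi^*\in\cI$.

Let $f\ge0$ be such that \eqref{eq:com} is an equality. Then $\E_e[\ell^{\pi^*}_tf]=\E_{\pi^*}[f]\ge\E[L_tf]=\E_e[\ell^*_tf]$. Hence $\ell^{\pi^*}_t\ge\ell^*_t$. The last claim is Lemma~\ref{lem:abel} with $A_t=\bar\mu_t$ and $V=R_{\max}^2(T+1)^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $\pi\in\cI$ and $F^\pi_t(x,z)=\E_e[\ell^\pi_t\wedge x\mid z_t=z]$. Since the target is deterministic, $\ell^\pi_t\le\ell^\pi_{t-1}$. Together with \eqref{eq:cap} and the Markov property under $P_e$, this gives
\[
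F^\pi_t(x,z)\le\min\big\{1/\mu_t(z),\ \E_e[F^\pi_{t-1}(x,z_{t-1})\mid z_t=z]\big\}.
\]
By induction, $F^\pi_t\le F_t$.

For priority logging,
\[
\E_e[\ell^*_t\wedge x\mid z_t=z]=G_t(x\wedge\theta_t(z),z)=\min\{G_t(x,z),1/\mu_t(z)\}.
\]
Indeed, if $\theta_t(z)<1$ then $G_t(\theta_t(z),z)=1/\mu_t(z)$. If $\theta_t(z)=1$, then $G_t(x\wedge1,z)=G_t(x,z)\le1/\mu_t(z)$. By induction and the Markov property, $\E_e[\ell^*_t\wedge x\mid z_t]=F_t(x,z_t)$. Taking $x=1$ gives $\E_e[\ell^{\pi^*}_t]\le\E_e[\ell^*_t]$, so $\ell^{\pi^*}_t=\ell^*_t$ by Theorem~\ref{thm:max}.

For every $\ell\ge0$ we have $1/\ell=\int_0^\infty2x^{-3}(x-\ell\wedge x)\,dx$. Tonelli's theorem now gives $\E_e[\lambda^\pi_t\mid z_t]\ge\mu^*_t$, with equality for $\pi^*$. Multiplying by $\sigma_t^2(z_t)$ and summing gives the formula for the minimum.

If the $\mu_t$ are nondecreasing, then $\bar\mu_t=\mu_t$ because $\mu_0\ge1$, so $B_2\le B_1(\pi^*)\le\bar B=B_2$. Conversely, suppose $B_1(\pi^*)=B_2$ when every reward is a fair $\pm1$ coin. Then
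\[
\E_e[1/\ell^*_t\mid z_t]\ge1/\E_e[\ell^*_t\mid z_t]\ge\mu_t
\]
must be equalities, provided $B_2<\infty$. If $B_2=\infty$, first scale the coin at time $t$ by $(1+\mu_t)^{-1/2}$. Equality forces $\mu_t=1/\ell^*_t$, which is nondecreasing in $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Fix $t$ and let $X=\min_{-1\le j\le t}\ell^\pi_j$. For $0\le j\le t$, the Markov property and \eqref{eq:cap} give
\[
\E_e[X\mid z_j,\dots,z_t]\le\min\{1,\E_e[\ell^\pi_j\mid z_j]\}\le1/\max\{1,\mu_j\}.
\]
Apply Lemma~\ref{lem:doob} to the filtration that reveals $z_t,z_{t-1},\dots,z_0$ in this order:
\begin{equation}\label{eq:back}
\E_e[\bar\mu_t\mid z_t]\le2\E_e\Big[\max_{-1\le j\le t}\lambda^\pi_j\Bigm|z_t\Big].
\end{equation}
For a deterministic target the maximum is $\lambda^\pi_t$, which proves the inequality in (b). For any target, $\ell^\pi_j$ is a $P_e$-supermartingale, so $\E_e[\ell^\pi_t\mid\ch_{a_j}]\le1/\lambda^\pi_j$. Lemma~\ref{lem:doob}, now in forward time, gives
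\begin{equation}\label{eq:fwd}
\E_e\Big[\max_{-1\le j\le t}\lambda^\pi_j\Big]\le2\E_e[\lambda^\pi_t].
\end{equation}
Combining \eqref{eq:back} and \eqref{eq:fwd} proves (a).

For sharpness, let $m=T+1$ and let $s_0$ be uniform on $\{1,\dots,m\}$. The target always plays $1$. The behavior policy plays $1$ with probability $s_0/m$ at time $0$, and surely afterwards. Action $0$ leads to a separate absorbing state. Otherwise $s_t=\max\{s_{t-1},t+1\}$. At time $t$, state $t+1$ with action $1$ has probability $(t+1)/m$ under $P_e$ and $(t+1)(t+2)/(2m^2)$ under $P_b$, so its ratio is $2m/(t+2)$. Taking $t=s_0-1$ gives $\bar\mu_T\ge2m/(s_0+1)$. With a terminal $\pm1$ coin as the only reward,
\[
\bar B\ge2\sum_{i=1}^m\frac1{i+1},\qquad B_1(\pi^b)=\sum_{i=1}^m\frac1i.
\]
Hence $\liminf_{m\to\infty}\bar B/B_1(\pi^b)\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prophet}]
\emph{The NMDP bound.} Theorem~\ref{thm:max} and Lemma~\ref{lem:abel} give $W_1(\pi^*)\le\Lambda$. A terminal $\pm1$ coin shows that $W_1(\pi)\ge\E_e[\lambda^\pi_T]$, which is at least $\Lambda/4$ by Theorem~\ref{thm:nec}(a).

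\emph{The MDP bound.} Given a backward stopping time $\tau$, let $r_t$ be a fair sign times $P_e(\tau=t\mid z_t)^{1/2}$. Then all $q$-functions vanish and $\sigma_t^2=P_e(\tau=t\mid z_t)$. The return has variance one, and by the Markov property $\var_e(\sum_{k\ge t}r_k\mid z_t)=P_e(\tau\ge t\mid z_t)\le1$. So these rewards lie in $\mathcal R$, and $B_2=\E_e[\mu_\tau]$. Hence $W_2\ge\Gamma$.

For the other direction, let $Y_0=\mu_0$ and $Y_t=\max\{\mu_t,\E_e[Y_{t-1}\mid z_t]\}$. This is the Snell envelope for the reversed chain, so $\Gamma=\E_e[Y_T]$. Put
\[
A_t=\max\{1,\mu_0\}+\sum_{j=1}^t\big(Y_j-\E_e[Y_{j-1}\mid z_j]\big).
\]
This sequence is nondecreasing. By induction and the Markov property, $\E_e[A_t\mid z_t]\ge Y_t\ge\mu_t$. Lemma~\ref{lem:abel} then gives $B_2\le\E_e[A_T]=\Gamma+\E_e[(1-\mu_0)_+]$ on $\mathcal R$. Finally,
\begin{equation}\label{eq:quarter}
\E_e[(1-\mu_0)_+]=\E_b[\mu_0(1-\mu_0)_+]\le1/4.
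\end{equation}
For a deterministic target this term is zero, so $W_2=\Gamma$.

\emph{The comparison.} We use the classical prophet inequalities for dependent variables \citep[see][]{hill}, whose proofs are short. Since $\Gamma\ge\E_e[\mu_0]=\E_b[\mu_0^2]\ge1$, we have $\Lambda\le1+\sum_t\E_e[\mu_t]\le(T+2)\Gamma$. For $x\ge1$, stopping at the last $t$ with $\mu_t>x$, or at $0$ if there is none, shows that $P_e(\bar\mu_T>x)\le\Gamma/x$. Thus
\[
\Lambda\le\Gamma+\int_\Gamma^{C'}\frac\Gamma x\,dx\le(1+\log C')\Gamma.
\]
Together with $B_2\le B_1(\pi^*)$, this proves \eqref{eq:main}.

\emph{Sharpness.} Let $s_t\in\{0,1\}$ be nondecreasing and unaffected by the actions, with $P(s_t=1)=2^{t-T}$. The target always plays $1$, while $\pi^b_t(1\mid0)=1$ and $\pi^b_t(1\mid1)=2^{t-T}$. Along target trajectories, $\mu_t=\max\{1,2^{T-t}s_t\}$. The process $2^{T-t}s_t$ is a backward martingale with mean one, so $W_2=\Gamma\le2$. Splitting by the first time the state equals $1$ gives $\Lambda=1+T/2$. Theorem~\ref{thm:nec}(b) with a terminal coin gives $W_1(\pi)\ge\Lambda/2=(T+2)/4$.
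\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
For the first claim, average $\frac12+(L_T/\ell^*_T)(\one_D-\frac12)$ over the sample. For any positive thresholds and any NMDP, this has mean $P_e(D)$. Its variance is at most $\E_e[1/\ell^*_T]/4\le\Lambda/4$.

For the second claim, let $M_t=\max_{j\ge t}\mu_j$, $M_{T+1}=0$, $\Delta_t=M_t-M_{t+1}$ and $m=\E_e[M_0]\ge1$. Define
\[
g_t(z_t)=\mu_t\E_e[\Delta_t\mid z_t],\qquad S_t=\sum_{j\le t}g_j,
\]
with $g_t=0$ where $\mu_t=0$. Then $\sum_t\E_b[g_t]=\sum_t\E_e[\Delta_t]=m$.

We bound $\E_e[\sqrt{S_T}]$ from below by an inequality of the type of \citet{lenglart}. Since $\mu_t=M_t$ whenever $\Delta_t>0$, we have $2\mu_t\Delta_t\ge M_t^2-M_{t+1}^2$, and so $M_0^2\le2\sum_t\mu_t\Delta_t$. By the Markov property, $\E_e[\mu_t\Delta_t\mid\ch_{a_t}]=g_t$. With $0/0=0$,
\[
\E_e\Big[\frac{M_0^2}{\sqrt{S_T}}\Big]\le2\sum_t\E_e\Big[\frac{\mu_t\Delta_t}{\sqrt{S_t}}\Big]=2\sum_t\E_e\Big[\frac{g_t}{\sqrt{S_t}}\Big]\le4\E_e\big[\sqrt{S_T}\big].
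\]
The last step uses $g_t/\sqrt{S_t}\le2(\sqrt{S_t}-\sqrt{S_{t-1}})$. Cauchy--Schwarz now gives $m^2\le4\E_e[\sqrt{S_T}]^2$.

For small $\beta$, let $r_t=\pm\sqrt{g_t}$ with probabilities $(1\pm\beta\sqrt{g_t})/2$. At $\beta=0$ the score is $X=\sum_tr_t$, and the information under any implementation is $\sum_t\E_b[g_t]=m$. Khintchine's inequality states that $\E|\sum_t\pm c_t|\ge(\sum_tc_t^2/2)^{1/2}$ for independent fair signs \citep{szarek}. So the derivative of $P_e(X>0)$ at zero is
\[
\E_e[X\one\{X>0\}]=\tfrac12\E_e|X|\ge\frac{\E_e[\sqrt{S_T}]}{2\sqrt2}\ge\frac m{4\sqrt2}.
\]
The Cram\'er--Rao bound is therefore at least $m/(32n)$. By \eqref{eq:quarter}, $\Lambda\le m+1/4\le5m/4$.
\end{proof}

\subsection{Proofs for Sections~\ref{sec:design} and~\ref{sec:many}}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
We build $n$ new trajectories. Trajectory $k$ starts at $s^k_0$ and is held by unit $k$. At time $t$ its action is the ticket drawn by its holder. The trajectory then passes to the unit that receives this ticket, which is in the same state, and it records that unit's reward and next state. Holders and trajectories remain in bijection.

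Given the priorities and everything observed earlier, the tickets are independent draws from $\pi^b_t$ at the current states. Given also the outcome of the exchange, the rewards and next states are independent draws from the MDP kernels at the recorded state-action pairs. Multiplying these conditional laws gives $P_b^{\otimes n}$.
\end{proof}

For the next proofs, we realize the experiment as a function of the priorities and an independent random element $\omega$. For each unit, $\omega$ contains an independent target trajectory $\ch^{e,i}\sim P_e$, including rewards, which supplies the unit's states, requests and rewards while it is active. It also contains independent tickets for every unit, time and state; independent outcomes for every unit and history, used once the unit is inactive; and a uniform permutation for each dealing step. Given $\omega$, the priorities affect the actions only through which requests are granted.

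Write $\hat\ell_t(h)=\min_{j\le t}\hat\theta_j(z_j)$ for $h=(z_0,\dots,z_t)$. By the definition of $\hat\theta$, almost surely
\begin{equation}\label{eq:L}
L^i_t=\one\{U_i<\hat\ell_t(\ch^{e,i}_{a_t})\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
\emph{Consistency of the thresholds.} All limits here are in probability. We show by induction that (i) $\hat\ell_{t-1}(h)\to\ell^*_{t-1}(h)$ whenever $P_e(h)>0$, and (ii) the empirical law of $(\ch_{s_t},L_{t-1})$ converges to its law under priority logging. Both are clear for $t=0$.

Assume them at $t$ and fix $z$ with $d^e:=P_e(z_t=z)>0$. By (ii), $K_t(z)/n\to d^b_t(z)$. By the Glivenko--Cantelli theorem, the frequency of $\{\ch^e_{a_t}=h,\,U<x\}$ tends to $xP_e(h)$ uniformly in $x\in[0,1]$. By (i) and \eqref{eq:L}, the fraction of units making request $z$ therefore tends to $d^eG_t(1,z)$. The fraction granted tends to
\[
\min\{d^b_t(z),\,d^eG_t(1,z)\}=d^eG_t(\theta_t(z),z).
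\]
By \eqref{eq:L} again, the fraction granted also equals $d^eG_t(\hat\theta_t(z),z)+o_p(1)$. For fixed $x,x'$, monotonicity gives
\[
|G_t(x,z)-G_t(x',z)|=\E_e\big[|\ell^*_{t-1}\wedge x-\ell^*_{t-1}\wedge x'|\bigm|z_t=z\big].
\]
There are finitely many histories, so (i) follows at $t+1$.

The frequencies of the granted units, by history, now converge. By subtraction, so do those of the remaining units. The fraction of remaining tickets of type $z$ tends to $d^b_t(z)\{1-p_t(z)\}$, which within each state is proportional to $\kappa_t$. The law of large numbers for sampling without replacement, followed by that for the independent transitions, gives (ii) at $t+1$.

\emph{The limit law.} For arrays $\ell_t(h)\in(0,1]$ and $q'_t(h)$, with $v'$ the corresponding target averages, define
\[
\phi_{\ell,q'}(U,\ch^e)=v'_0+\sum_t\frac{\one\{U<\ell_t\}}{\ell_t}(r_t+v'_{t+1}-q'_t).
\]
Integrating out $U$ and using $\E_e[q'_t]=\E_e[v'_t]$ shows that $\E[\phi_{\ell,q'}]=\rho$ for all $(\ell,q')$. With probability tending to one the truncation at $n$ is inactive, and then $\hat\rho$ is the average of $\phi_{\hat\ell,\hat q}$ over the i.i.d.\ pairs $(U_i,\ch^{e,i})$.

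Near $(\ell^*,q^\dagger)$, each $\phi_{\ell,q'}$ is a sum of a fixed number of bounded multiples of functions $\one\{U<x\}f(\ch^e)$, with $f$ from a finite list of bounded functions. So the class is Donsker, and it is $L^2$-continuous in $(\ell,q')$. By asymptotic equicontinuity \citep[Lemma 19.24]{vdv},
\begin{equation}\label{eq:lin}
\hat\rho=\frac1n\sum_{i=1}^n\phi_{\ell^*,q^\dagger}(U_i,\ch^{e,i})+o_p(n^{-1/2}).
\end{equation}
The central limit theorem applies. If $q^\dagger=q$, the terms of $\phi_{\ell^*,q}-\rho$ are martingale differences given $U$, which gives the stated variance. The remaining claims follow from Theorems~\ref{thm:max} and~\ref{thm:opt}.
\end{proof}

\begin{lemma}\label{lem:swap}
Fix $\omega$ and distinct priorities $U_k\in[0,1)$ for $k\ne i$. Let $y^i_t$ be the value of $\hat\ell_t(\ch^{e,i}_{a_t})$ in the run where unit $i$ has priority $0$ and wins ties. Let $u\in(0,1)$ differ from the other priorities. In the run with $U_i=u$, we have $L^i_t=1$ if and only if $u<y^i_t$. In that case, the two runs have the same actions, active sets and thresholds through time $t$.
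\end{lemma}

\begin{proof}
We use induction on $t$. If $i$ is already inactive, then $u\ge y^i_{t-1}\ge y^i_t$ and there is nothing to prove. Otherwise the runs agree so far, so they have the same tickets and requests at time $t$. Only the queue that contains $i$ can be served differently. Say it has $K$ tickets. Let $y$ be the $K$th smallest priority among its other members, with $y=0$ if $K=0$ and $y=1$ if there are fewer than $K$ others. When $i$ has priority $0$, the threshold of this queue is $y$. When $U_i=u$, unit $i$ is served if and only if $u<y$. In that case both runs serve $i$ and the first $K-1$ others, and both have threshold $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\emph{Moments of the weights.} By Lemma~\ref{lem:swap}, integrating over $U_i$ alone gives
\[
\int\hat\lambda^i_t\,dU_i=\min\{1,ny^i_t\},\qquad\int(\hat\lambda^i_t)^2\,dU_i\le\min\{n,1/y^i_T\}.
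\]
Let $i\ne k$ and $t\le t'$. Where $\hat\lambda^k_{t'}\ne0$, the lemma shows that $\hat\lambda^i_t$ equals its value in the run with $U_k=0$. Integrating first over $U_k$ and then over $U_i$ gives $\E[\hat\lambda^i_t\hat\lambda^k_{t'}\mid\omega]\le1$.

Write $\hat\rho=n^{-1}\sum_iX_i$ with $X_i=\sum_t\hat\lambda^i_tr^{e,i}_t$, where $r^{e,i}_t$ are the rewards in $\ch^{e,i}$. Cauchy--Schwarz gives $X_i^2\le R\sum_t(\hat\lambda^i_t)^2r^{e,i}_t$. Hence
\[
\E[X_iX_k]\le\rho^2,\quad\E[X_i]\ge\rho-R\,P(y^i_T<1/n),\quad\E[X_i^2]\le R^2\E[\min\{n,1/y^i_T\}].
\]
Expanding the square, and using $\rho\le R$,
\begin{equation}\label{eq:mse}
\E[(\hat\rho-\rho)^2]\le R^2\max_i\Big(\frac1n\E[\min\{n,1/y^i_T\}]+2P(y^i_T<1/n)\Big).
\end{equation}

\emph{A lower bound on $y^i_T$.} Consider the run with $U_i=0$. Fix $(t,z)$ with $P_e(z_t=z)>0$, and write $d=d_t(z)$ and $x=\min\{1,1/(4\tilde\mu_t(z))\}$. Let $J$ count the units $k\ne i$ with $z^{e,k}_t=z$ and $U_k<x$. It is binomial with mean at most $nd/4$. The number of tickets $K_t(z)$ stochastically dominates $\mathrm{Binomial}(n,d)$. In an MDP this follows from Theorem~\ref{thm:free}. In an NMDP it holds because, given the past, the units independently produce such a ticket with probability at least $d$.

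Call $(t,z)$ good if $nd\ge4$ and $J<nd/2<K_t(z)$. If $nd\ge4$, Chernoff's bounds show that this fails with probability at most $e^{-nd/12}+e^{-nd/8}\le2e^{-nd/12}$. If $nd<4$, then $2e^{-nd/12}>1$ and the same bound holds. So, with probability at least $1-\delta_n$, the trajectory $\ch^{e,i}$ visits only good pairs.

At a good pair, fewer than $K_t(z)$ other requests have priority below $x$. Unit $i$ is then served, and the threshold is at least $x\ge d/4\ge1/n$. On the event just described,
\[
1/y^i_T\le\min\big\{n,\ 4\max\{1,\tilde\mu_0,\dots,\tilde\mu_T\}\big\}.
\]
Substituting in \eqref{eq:mse} proves the bound. Finally, let $\tilde\mu_t\le C'$. A term of $\delta_n$ is at most $12C'\log n/n$ if $d_t(z)\le12\log n/n$, and at most $2/n$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lam}]
\emph{A saddle point.} The laws of $\ch_{a_T}$ under implementations form a compact convex set, on which $\ell^\pi_t(h)=P_\pi(h)/P_e(h)$ is linear. So $B_1$ is convex and lower semicontinuous, and has a minimizer $\pi^\circ$. Its value $b$ is finite, and we may assume $b>0$. Let $\gamma_t(h)=\lambda^{\pi^\circ}_t(h)$ if $P_e(h)>0$ and $\sigma_t^2(h)>0$, and let $\gamma_t(h)=0$ otherwise. The derivative of $B_1$ at $\pi^\circ$ in the direction of any $\pi\in\cI$ is nonnegative. This says that
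\begin{equation}\label{eq:saddle}
\var(v_0)+\sum_t\E_\pi[\gamma_t^2\sigma_t^2]\le\var(v_0)+\sum_t\E_e[\gamma_t\sigma_t^2]=b.
\end{equation}

\emph{The family.} Multiply the laws of $s_0$, $r_t$ and $s_{t+1}$ by, respectively,
\[
1+\beta(v_0-\rho),\quad1+\beta\gamma_t(r_t-\E[r_t\mid\ch_{a_t}]),\quad1+\beta\gamma_t(v_{t+1}-\E[v_{t+1}\mid\ch_{a_t}]).
\]
For small $\beta$ this is an NMDP, and $\rho(\beta)$ is a polynomial. The score at zero is $v_0-\rho+\sum_t\gamma_t\varepsilon_t$, so \eqref{eq:mart} gives $\rho'(0)=b$.

The design contributes no $\beta$-dependent factor to the likelihood, and $r_t$ and $s_{t+1}$ are conditionally independent. Summing the conditional informations, the Fisher information of the whole experiment is
\[
I_n(\beta)=n\{1+O(\beta)\}\Big(\var(v_0)+\sum_t\E_{Q_{n,\beta}}[\gamma_t^2\sigma_t^2]\Big),
\]
where $Q_{n,\beta}$ is the law of the state-action history of a uniformly chosen unit. Under $Q_{n,\beta}$, transitions follow the kernels of the NMDP indexed by $\beta$. By \eqref{eq:respect}, every limit point of $Q_{n,\beta_n}$ with $|\beta_n|\le c/\sqrt n$ is therefore the law induced by an implementation at $\beta=0$. By \eqref{eq:saddle},
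\[
\limsup_n\sup_{|\beta|\le c/\sqrt n}I_n(\beta)/n\le b.
\]

The van Trees inequality \citep{gill} states that, for a smooth prior $\nu$ vanishing at the ends of its support and having Fisher information $I(\nu)$, the Bayes risk is at least $(\int\rho'\,d\nu)^2/\{\int I_n\,d\nu+I(\nu)\}$. Rescale a fixed such prior $\nu_0$ on $[-1,1]$ to $[-c/\sqrt n,c/\sqrt n]$. The scaled risk then has limit inferior at least $b^2/\{b+I(\nu_0)/c^2\}$. Let $c\to\infty$.

For the last claim, the per-unit components of $\omega$ are i.i.d.\ from a smooth family in $\beta$. So the laws at $\beta_n=O(n^{-1/2})$ are contiguous to the law at zero, and \eqref{eq:lin} continues to hold. Its summands are bounded and have mean exactly $\rho(\beta_n)$, and their variance converges. Hence $\sqrt n\{\hat\rho-\rho(\beta_n)\}$ has the same limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
By Theorem~\ref{thm:max}, $P_\pi\ge P_{\pi^k}/(NC')$ as measures. Therefore
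\[
\E_e[\lambda^\pi_T]\le NC'\,\E_e\Big[\prod_{t=0}^T\frac{\pi^e_t(a_t\mid s_t)}{\pi^k_t(a_t\mid s_t)}\Big]\le NC'\Big(1+\frac1{T+1}\Big)^{T+1}\le3NC'.
\]
Lemma~\ref{lem:abel} with $A_t=\max_{-1\le j\le t}\lambda^\pi_j$, together with \eqref{eq:fwd}, gives $W_1(\pi)\le2\E_e[\lambda^\pi_T]\le6NC'$.

For the converse, one of the disjoint sets, say $D$, has $P_\pi(D)\le1/N$. Take $\pi^e$ to be its target. If $\E_e[\lambda^\pi_T]$ is finite, Cauchy--Schwarz and \eqref{eq:com} give
\[
1/4\le P_e(D)^2\le\E_e[\lambda^\pi_T]\,\E_e[\ell^\pi_T\one_D]\le\E_e[\lambda^\pi_T]/N.
\]
In either case, a terminal $\pm1$ coin gives $W_1(\pi)\ge\E_e[\lambda^\pi_T]\ge N/4$.
\end{proof}

\end{document}
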